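# CLOSING THE RETENTION GAP: WHY $d+2$ WHITENED POINTS KEEP THEIR OPTIMAL FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ReLU network can reach an optimal feature and lose it before interpolating. This *retention gap* was recently certified for four points in the plane. We ask which property of the data closes it, and answer for $d+2$ points in general position in $\mathbb R^d$. If the inputs are whitened and the optimal contact is unique, capture implies retention. Gradient flow from vanishing initialisation then converges to the interpolant of least bias-penalised norm, in every dimension, for labels of any size and along every Clarke trajectory. When the affine part starts at its least-squares fit, we also determine the endpoint at every finite width. Contacts correspond to solutions of a number partitioning problem, and training returns the best partition drawn at initialisation. For Gaussian inputs this gives an explicit limit law for the excess norm. Finally, anisotropy of size $\epsilon$ creates excess norm at most of order $\epsilon^2$. This order is attained unless the optimal contact separates just two points, in which case the excess remains exactly zero.

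## 1 INTRODUCTION

When does training keep a feature that it has found? Anonymous (2026) show that it need not. In their four-point problem, units resting on optimal dual contacts are dislodged by the changing residual. Their example has tied, marginally stationary contacts, and their perturbation experiments examine the tie. They give no condition under which retention is guaranteed.

We study a different property of the example, its input covariance. The example has $d+2$ points in dimension $d$, so its inputs satisfy exactly one affine dependence. We consider all such datasets and ask whether whitening them closes the gap.

It does, once ties are excluded, because of a maximum principle. After whitening, an optimal hyperplane passes through every point on one side of the affine dependence. These points receive no hidden output, so their normalised residual stays the largest. They are also the points that hold the hyperplane in place. Our contributions are:

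1. **A proof that capture implies retention.** For $d+2$ whitened points, we determine the contacts and prove that a captured, untied optimal contact survives to interpolation (Sections 2 and 3).

2. **The endpoint at every width.** Starting from the affine least-squares fit, the learned function is given by an explicit rule in the initial activation patterns. For Gaussian inputs we find the limit law of its excess norm (Sections 3 and 4.1).

3. **The exact order of the cost of anisotropy.** Near whitened coordinates, the excess either vanishes identically or is quadratic in some direction. We determine which case occurs (Section 4.2).

## 2 RETENTION AS A MAXIMUM PRINCIPLE

### 2.1 Circuits and normalised dynamics

A *circuit* consists of $n=d+2$ points $x_i\in\mathbb R^d$, any $d+1$ of which are affinely independent. Write $\phi(x)=(x,1)$ and $\phi_i=\phi(x_i)$. The *anisotropy* is
$$\epsilon=\Big\|\tfrac1n\sum_i\phi_i\phi_i^\top-\mathrm{Id}\Big\|_{\rm op}.$$
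The circuit is *whitened* if $\epsilon=0$, that is, if it has mean zero and identity covariance. An affine change of coordinates whitens any circuit.

As in Anonymous (2026), we train all parameters $\vartheta$ of
$$f(x)=\sum_{j=1}^m a_j\,(u_j\cdot\phi(x))_++v\cdot\phi(x),\qquad u_j=(w_j,b_j),$$
by Clarke gradient flow on $L=\frac1{2n}\sum_i(f(x_i)-y_i)^2$. Initially $|u_j|=\lambda$ and $a_j=s_j\lambda$, with $s_j=\pm1$. The flow preserves $a_j=s_j\rho_j$, where $\rho_j=|u_j|$. The total charge is $S=\sum_j\rho_j^2$.

Let $\mathcal S(f)$ be the least value of $\sum_j|a_j||u_j|$ over finite representations of $f$ with a free affine part. Let $\mathcal S_{\min}$ be its minimum over interpolants. This is the cost induced by the Euclidean norm of the hidden parameters. Anonymous (2026) use the cost $\mathcal R$, in which $|w_j|$ replaces $|u_j|$. We treat it in Corollary 4.

Let $\xi$ be a unit vector with $\sum_i\xi_i\phi_i=0$. All its entries are nonzero. We assume that the labels are not affine and orient $\xi$ so that $Y=\xi\cdot y/\sqrt n>0$. The two *classes* are $P_\pm=\{i:\pm\xi_i>0\}$.

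The weights $p_i=\xi_i^2$ form a probability measure. Write $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its expectation, inner product and norm on $\mathbb R^n$. Products of vectors are coordinatewise. Let $\Pi z=z-Ez$ be the projection onto $H_0=\{z:Ez=0\}$. Define
$$(Uu)_i=\frac{u\cdot\phi_i}{\sqrt n\,\xi_i},\qquad K=UU^*.$$
Then $U$ is an isomorphism from $\mathbb R^{d+1}$ onto $H_0$, and $\|K-\Pi\|=\epsilon$. We write $K^{-1}$ for the inverse on $H_0$.

Put $z_j=s_jUu_j$ and $\beta=U(v-v_{\rm LS})$, where $v_{\rm LS}$ is the affine least-squares fit. For a unit of sign $s$, let $\sigma(z)_i=\max(z_i,0)$ on $P_s$ and $\sigma(z)_i=\min(z_i,0)$ on $P_{-s}$. The normalised residual $r_i=(y_i-f(x_i))/(\sqrt n\,\xi_i)$ satisfies
$$r=Y-\beta-h,\qquad h=\sum_j\rho_j\sigma(z_j),\qquad L=\tfrac12\|r\|^2 .$$
Every Clarke trajectory solves, almost everywhere,
$$\dot\beta=Kr,\qquad \dot\rho_j=\langle r,\sigma(z_j)\rangle,\qquad \dot z_j=\rho_jK(\theta_jr),\qquad \rho_j^2=\langle z_j,K^{-1}z_j\rangle,\tag{1}$$
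with measurable $\theta_j\in[0,1]^n$ such that $\theta_jz_j=\sigma(z_j)$.

The dual feature is $g(z)=E\sigma(z)$, which is even on $H_0$. We have
$$Er=Y-\sum_j\rho_j\,g(z_j).\tag{2}$$
The affine part can fit any residual with $Er=0$. Hence $\mathcal S_{\min}=Y/G_{\max}$, where $G_{\max}$ is the maximum of $g$ over units with $\rho=1$.

### 2.2 Contacts are partitions

A *split* is a partition $\{I,J\}$ of one class $P_s$ into nonempty parts. Write $N=P_{-s}$, and define the *value* $G$ and *contact* $\psi$ of the split by
$$G=\sqrt{\frac{p(I)p(J)}{p(I)+p(J)}},\qquad \psi=G\Big(\frac{1_I}{p(I)}-\frac{1_J}{p(J)}\Big).$$
The vector $\psi\in H_0$ has norm one, and its hyperplane contains every point of $N$.

A unit *holds* the split if it has sign $s$ and its hyperplane strictly separates $I$ from $J$. It need not be close to the contact. We put $\psi_j=\psi$ if it is active on $I$, and $\psi_j=-\psi$ if it is active on $J$.

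**Lemma 1** (Contact geometry)**.** *Consider a unit of sign $s$. If $z\ge0$ on $I$ and $z\le0$ on $J$, then $g(z)\le G\langle\psi,z\rangle$, with equality exactly when $z=0$ on $N$. If $z\ge0$ on all of $P_s$, or $z\le0$ on all of $P_s$, then $g(z)\le0$.*

*Proof.* Put $\alpha=p(I)/p(P_s)\in(0,1)$ and $\theta^*=1_I+\alpha1_N$. Then $E\theta^*=\alpha$ and $\Pi\theta^*=G\psi$. In the first case $\sigma(z)\le\theta^*z$, with equality exactly when $z=0$ on $N$. In the other two cases $\sigma(z)\le z$ and $\sigma(z)\le0$, respectively. Take expectations. □

For a whitened circuit, $G_{\max}$ is therefore the largest value of a split. Within a class, maximising $G$ means minimising $|p(I)-p(J)|$, which is number partitioning. Each split determines one interpolant $f_{IJ}$, consisting of an affine function and a unit of sign $s$ and charge $Y/G$ on its contact.

### 2.3 Why the residual protects an occupied contact

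Fix a split and write $k_I=E[k1_I]/p(I)$, and similarly $k_J$ and $k_N$. A *block vector* is constant on each of $I$, $J$ and $N$. Define
$$\mathcal C=\{\text{block vectors }k:\ 0\le k_I,k_J\le k_N\},\qquad \mathcal Lk=-\Pi k-\kappa_Ik_I1_I-\kappa_Jk_J1_J .$$
If the inputs are whitened and all units rest at $\pm\psi$, then $\dot r=\mathcal Lr$. The coefficients $\kappa_I,\kappa_J\ge0$ are proportional to the charges in the two orientations.

**Lemma 2** (Maximum principle)**.** *(i) For continuous $\kappa_I(t),\kappa_J(t)\ge0$, the flow $\dot k=\mathcal Lk$ is nonexpansive and preserves $\mathcal C$. (ii) If a unit holds the split and $k\in\mathcal C$, then $\langle\theta k,z^\perp\rangle\le0$, where $z^\perp=z-\langle z,\psi\rangle\psi$.*

*Proof.* (i) The operator $\mathcal L$ is symmetric and negative semidefinite. On block vectors,
$$\dot k_I=Ek-(1+\kappa_I)k_I,\qquad \dot k_J=Ek-(1+\kappa_J)k_J,\qquad \dot k_N=Ek-k_N .$$
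The off-diagonal coefficients are positive, so nonnegativity is preserved. Moreover $\frac d{dt}(k_N-k_I)=-(k_N-k_I)+\kappa_Ik_I$, and likewise for $J$.

(ii) By symmetry, let the unit be active on $I$. Since $\theta^*\in\operatorname{span}(1,\psi)$, we have $\langle\theta k,z^\perp\rangle=\langle\theta k-k_I\theta^*,z^\perp\rangle$. The first factor vanishes on $I\cup J$, and $z^\perp=z$ on $N$. What remains is $\sum_{i\in N}p_i(\theta_ik_N-\alpha k_I)z_i$. Each term is nonpositive, because on $N$ we have $\theta_i=1$ when $z_i<0$ and $\theta_i=0$ when $z_i>0$. □

In the language of Anonymous (2026), the edge coordinates of a resting unit equal $\alpha r_I/r_N$. They start at $\alpha<1$ and never exceed that value, however large the charges become.

## 3 A GUARANTEE OF RETENTION

**Theorem 3** (Retention on whitened circuits)**.** Assumptions. *Fix a whitened circuit, its labels, the width, and the initial signs, directions and affine part. For each $\lambda$ take any Clarke trajectory. Let $\{I,J\}$ be a split of $P_s$ satisfying one of the following.*

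*(a) It is the unique split of largest value, and at some fixed time $t_1\ge t_0$ a unit holds it for all small $\lambda$. Here $t_0$ depends only on the data and $v(0)$, and $t_0=0$ if $v(0)$ is close enough to $v_{\rm LS}$.*

*(b) We have $v(0)=v_{\rm LS}$, no initial hyperplane contains an input, and $\{I,J\}$ is the unique split of largest value among those held at time zero.*

Conclusion. *For small $\lambda$ the trajectory converges to an interpolant $f_\lambda$. As $\lambda\to0$, the displaced charge vanishes uniformly in time:*
$$\sup_{t\ge0}\ \sum_j\rho_j^2\,\operatorname{dist}\big((s_j,z_j/\rho_j),\{(s,\psi),(s,-\psi)\}\big)\longrightarrow0 .$$
*Moreover $f_\lambda\to f_{IJ}$ locally uniformly, and $\mathcal S(f_\lambda)\to Y/G$. In case (a) this limit is $\mathcal S_{\min}$.*

Case (a) says that capture implies retention. It allows any affine initialisation, including zero. Case (b) assumes nothing about the trajectory. It applies to zero affine initialisation once the affine trend has been subtracted from the labels.

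The proof shifts time to the moment when the charge becomes appreciable and extracts a limit defined for all real times (Appendix B). Lemma 2 forces this limit to rest exactly on the contact (Appendix C). A length estimate then carries the conclusion to infinite time (Appendix A).

In the plane, the theorem also gives optimality for the cost without biases (Appendix E).

**Corollary 4** (Quadrilaterals)**.** *Let four whitened points be in convex position. Suppose that the diagonals divide each other in different ratios, neither more extreme than $1:17$. Then the best split is unique, and under assumption (a), $\mathcal R(f_\lambda)\to\mathcal R_{\min}$.*

These ratios are affine invariants. For the tie-broken datasets of Anonymous (2026), they are $29:44$ and $30:43$ for $X_{1/20}$, and $28:43$ and $30:41$ for $X_{1/10}$. The corollary therefore applies to both after whitening, with the cost measured in the new coordinates.

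## 4 RETENTION ACROSS WIDTHS AND COORDINATES

### 4.1 What a finite network selects

Take $v(0)=v_{\rm LS}$, with independent uniform signs and directions. A unit holds any given split with positive probability. If the best split is unique, training therefore selects the minimum-norm interpolant with probability at least $1-e^{-cm}$, where $c>0$ depends on the circuit. At smaller widths, Theorem 3(b) says that training returns the best partition drawn and never improves it.

Let $\mathcal S_\infty=\lim_{\lambda\to0}\mathcal S(f_\lambda)$, with the convention $\mathcal S_\infty=\infty$ if no split is held initially.

**Corollary 5** (Law of the excess norm)**.** *Draw $n=d+2$ independent nondegenerate Gaussian inputs from a common law and whiten them. Take any non-affine labels independent of the initialisation. For fixed $m$, as $n\to\infty$,*
$$n\Big(\frac{\mathcal S_\infty}{\mathcal S_{\min}}-1\Big)\ \Longrightarrow\ \Big(3-\frac8{\pi^2}\Big)\min_{1\le j\le m'}Z_j^2\qquad\text{in }[0,\infty].$$
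*Here the $Z_j$ are standard Gaussians, $m'\sim\mathrm{Bin}(m,\frac12)$, all are independent, and $\min\emptyset=\infty$. On the other hand, if $m\le2^{cn}$ with $c<\frac12$, then $\Pr(\mathcal S_\infty=\mathcal S_{\min})\to0$.*

The proof is in Appendix E. For large $m$, the limit variable is of order $m^{-2}$. A fixed width thus gives relative excess of order $1/(nm^2)$, although exact optimality needs exponential width.

### 4.2 Breaking the isotropy

Fix a whitened circuit with a unique best split $\{I,J\}$, where $|I|\ge|J|$. Fix initial signs and directions such that some unit holds this split and is active on $I$. Apply an affine map $M$ to the inputs and train from the new least-squares fit. Let $\Gamma(M)$ be the set of limit points of $\mathcal S(f_\lambda)-\mathcal S_{\min}$ as $\lambda\to0$, over all Clarke trajectories. Both costs refer to the transformed inputs, whose anisotropy is $\epsilon$.

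**Theorem 6** (The cost of anisotropy)**.** *For $M$ close enough to the identity, training interpolates for all small $\lambda$, and:*

*(i) $\sup\Gamma(M)\le C\epsilon^2$.*

*(ii) If $|I|=1$, then $\Gamma(M)=\{0\}$.*

*(iii) If $|I|\ge2$, there are an affine map $A$ and $c>0$ such that $\inf\Gamma(\mathrm{id}+\tau A)\ge c\tau^2$ for all small $|\tau|$. If $|I|\ge3$, almost every $A$ has this property.*

Part (iii) concerns the endpoint, so its proof must exclude a return to the contact. Appendix D shows that the displacement solves an exact linear system, whose limit as $\tau\to0$ has a strictly increasing quantity.

## 5 IMPLICATIONS FOR IMPLICIT BIAS ARGUMENTS

On untied whitened circuits, an argument based on early capture reaches the right conclusion. The protection comes from an ordering of the residual coordinates, so it needs neither small labels nor a fast affine part.

A persistent gap also needs neither a tie nor a marginal contact. In the limiting trajectories of Theorem 6(iii), every stationarity margin at the kinks stays positive. The hyperplanes keep all of $N$ and rotate around it. Monitoring those margins would not detect this failure.

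Our results concern $n=d+2$ and an untied selected split. They take $\lambda\to0$ first and give no rate in $\lambda$. Outside Corollary 4, optimality refers to the bias-penalised cost.

## 6 RELATED WORK

**Static geometry.** Savarese et al. (2019) and Ongie et al. (2020) describe the cost without biases, and Boursier & Flammarion (2023) study the effect of penalising them. Ergen & Pilanci (2021) obtain closed-form optimal networks for data whitened so that the samples are orthonormal. The use of a single affine dependence, the resting system and the expression of excess norm through dual slack come from Anonymous (2026).

**Training dynamics.** Early alignment goes back to Maennel et al. (2018). Atanasov et al. (2022) observe that, for whitened data, the tangent kernel tends to align first and then only grow; their analytical treatment is for linear networks. The closest exact selection theorem is that of Boursier et al. (2022), for orthonormal inputs at exponential width. Town et al. (2026) determine the finite-width limit for those inputs and bound its norm within a constant factor of the minimum. In that setting each preactivation responds only to its own residual. Here the inputs are linearly dependent, biases are trained, and units slide along kinks. Our time-shifted limit is in the spirit of Li et al. (2021). Appendix A is a standard local Polyak–Łojasiewicz argument, as in Boursier et al. (2022).

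**Negative selection results.** Vardi & Shamir (2021) rule out a general regulariser for single ReLU neurons. Chistikov et al. (2023) show that training can prefer low rank to low norm. Lai et al. (2026) bound a nonzero distance to the minimum-norm solution for small ReLU models on high-dimensional data. Anonymous (2026) certify a local exit from prepared states. Theorem 6 follows the flow from initialisation to interpolation and identifies the order of the excess.

## 7 CONCLUSION

For $d+2$ points with an untied optimal contact, whitening closes the retention gap. From the least-squares start, the learned function is determined by the best partition present at initialisation. Unless the optimal contact separates just two points, an arbitrarily small change of coordinates can reopen the gap, at second order.

## A COMPACTNESS AND CONVERGENCE NEAR INTERPOLATION

Throughout, $\epsilon\le\frac12$, and a *solution* means a solution of (1), with zero units allowed. Positive constants $c,C$ do not depend on time, $\lambda$ or $K$.

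Since $\frac d{dt}\sigma(z_j)=\theta_j\dot z_j$ almost everywhere, every solution satisfies $\dot L=-|\dot\vartheta|^2$. Thus $\|r\|$ is nonincreasing. Also
$$|\dot\rho_j|\le2\|r\|\rho_j ,\tag{3}$$
so a unit is either always zero or never zero. Solutions with bounded initial states are locally uniformly Lipschitz. Their locally uniform limits are solutions, also when $K$ converges, as one sees by taking weak-$*$ limits of the $\theta_j$.

**Lemma 7** (Finite length)**.** *(i) On an interval starting at $t'$ on which $S\le\Lambda$ and $Eh\ge\eta>0$, we have $\|r(t)\|\le e^{-c(t-t')}\|r(t')\|$, and the path has length at most $C\|r(t')\|$. The constants depend only on $\Lambda$ and $\eta$.*

*(ii) Suppose that a sequence of solutions converges locally uniformly on $[0,\infty)$ to a solution that converges to an interpolant. Then its members eventually converge to interpolants, with $\|r(t)\|\le Ce^{-ct}$ uniformly. The sequence converges uniformly on $[0,\infty]$.*

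*Proof.* (i) We have $\|\Pi r\|^2\le2\langle r,Kr\rangle=2|\dot v|^2$, $\|h\|\le2S$ and $|\langle r,h\rangle|=|\sum_j\rho_j\dot\rho_j|\le\sqrt S|\dot\vartheta|$. The identity $Er\,Eh=\langle r,h\rangle-\langle\Pi r,h\rangle$ then gives $\|r\|\le C|\dot\vartheta|$. Hence, while $r\ne0$,
$$\tfrac d{dt}\|r\|=-|\dot\vartheta|^2/\|r\|\le-|\dot\vartheta|/C\le-\|r\|/C^2 .$$

(ii) Let $\Lambda-1$ bound the charge of the limit. Choose $t'$ at which the limit has very small residual. For late members of the sequence, $Eh=Y-Er\ge Y/2$ after $t'$, and the length bound prevents $S$ from reaching $\Lambda$. So (i) applies on $[t',\infty)$. Increasing $t'$ makes the remaining length arbitrarily small. □

## B LEAVING THE INITIAL SADDLE

Call a unit that holds $\{I,J\}$ a *holder*. Let $G'<G$ be the largest value of a competing split, or zero if there is none. In case (a) all other splits compete. In case (b) only those held initially compete.

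Fix a small $\delta>0$. Assume that $\epsilon\le\delta$, that $\|\beta(0)\|\le\delta$, that all $\rho_j(0)$ are comparable to $\lambda$, and that a holder exists at time zero. In case (b), $\epsilon=0$ and $\beta(0)=0$. We allow $\epsilon>0$ in case (a), for use in Appendix D.

In case (a), $\delta$ will depend only on the data, and Theorem 3 reduces to this setting by restarting the clock at $t_1$. Indeed, (3) keeps $\rho_j(t_1)$ comparable to $\lambda$, and $\beta(t_1)=e^{-t_1}\beta(0)+O(\lambda^2)$. It suffices to choose $t_0\ge0$ with $e^{-t_0}\|\beta(0)\|\le\delta/2$.

**The residual stays nearly constant.** Let $T$ be the first time at which $S=\delta$. By (3), $T\to\infty$ as $\lambda\to0$. From $\dot\beta=-K\beta-Kh$,
$$\|\beta(t)\|\le e^{-t/2}\|\beta(0)\|+3\int_0^te^{-(t-t')/2}S(t')\,dt'.\tag{4}$$
Hence $\|r-Y\|\le9\delta$ on $[0,T]$. In particular, $r$ has positive entries there.

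**Held splits are kept.** Suppose that unit $j$ holds any split $\{I',J'\}$ and is active on $I'$. Then $p(I')\le E\theta_j\le1-p(J')$, and $\dot z_{ji}=\rho_j\big(Y(\theta_{ji}-E\theta_j)+O(\delta)\big)$. Therefore
$$\tfrac d{dt}|z_{ji}|\ge c\rho_j\qquad(i\in I'\cup J'),\tag{5}$$
and the unit keeps its split until $T$.

**Holders outgrow the other units.** For a holder put $q_j=\langle z_j,\psi_j\rangle$, so that $0<q_j\le(1+\delta)\rho_j$. Then
$$\dot q_j=\rho_j(YG+O(\delta))\ge\gamma q_j,\qquad\gamma=YG-C\delta .$$
For any other unit we claim that $g(z_j)\le G'\|z_j\|$. This gives $\dot\rho_j\le\gamma'\rho_j$, where $\gamma'=YG'+C\delta<\gamma$.

In case (a) the claim follows from Lemma 1. Zero coordinates may be assigned to either side, so a non-holder lies in the closure of a sign pattern other than $\{I,J\}$. In case (b), stop provisionally if a unit that initially holds no split acquires a zero on its own class. Up to this time the claim follows from (5) and Lemma 1. The next estimates hold with $T$ replaced by the stopped time.

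An initial holder has $q_j(1)\ge c\lambda$. Thus $T<\infty$ and $e^{\gamma T}\le C/\lambda$. Until it becomes a holder, any unit satisfies $\rho_j\le C\lambda^\nu$, where $\nu=1-\gamma'/\gamma\in(0,1)$. Once it is a holder, $|\dot\rho_j|\le C\dot q_j$. Consequently
$$\rho_j(T-t)\le C\lambda^\nu+C_1\rho_j(T)e^{-\gamma t}\qquad(0\le t\le T),\tag{6}$$
where $C_1$ depends only on the data. With (4) and $T=O(\log(1/\lambda))$, this yields
$$\int_0^T\|r-Y\|\,dt\le C_2\delta+o(1),\tag{7}$$
where $C_2$ also depends only on the data.

**The provisional stop does not occur.** In case (b), take a unit that initially holds no split. Lemma 1 gives $\dot\rho_j\le\|r-Y\|\rho_j$, so $\rho_j\le2\lambda$ by (7). If $z_j$ is negative on its class, then $\dot z_{ji}=-\rho_jE[\theta_jr]\le0$ there. If it is positive on its class, then
$$\dot z_{ji}\ge\rho_j(r_i-Er)\ge-C\lambda\|r-Y\|$$
there. Initially $|z_{ji}|\ge c\lambda$. By (7), no zero appears if $\delta$ is small enough in terms of the initial directions.

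**The limiting trajectory.** An *escape trajectory* is a solution on $\mathbb R$ with $S(0)=\delta$ such that, for $t\le0$:

- $\|r-Y\|\le9\delta$;
- $\rho_j(t)\le C_1\rho_j(0)e^{\gamma t}$ for every $j$;
- every nonzero unit is a holder.

Variation of constants from $-\infty$ then gives $\|\beta(t)\|+\|r(t)-Y\|\le Ce^{2\gamma t}$ for $t\le0$.

Every sequence $\lambda\to0$ has a subsequence along which $\vartheta(T+\cdot)$ converges locally uniformly to an escape trajectory. The first two properties follow from (4) and (6). A unit with nonzero limit exceeds $C\lambda^\nu$ on each compact shifted interval, so it is a holder there up to time zero. Inequality (5) passes to the limit in integrated form and makes the limiting signs strict. The same argument shows that any sequence of escape trajectories, with convergent $K$, has a subsequence converging to an escape trajectory.

## C PROOF OF THEOREM 3

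For any holder and any $K$, equation (1) and Lemma 2(ii) give
$$\tfrac d{dt}\|z_j^\perp\|\le\rho_j\big(\operatorname{dist}(r,\mathcal C)+\epsilon\|r\|\big).\tag{8}$$

**Proposition 8** (Rigidity)**.** *If $K=\Pi$, every escape trajectory satisfies $z_j=\rho_j\psi_j$, $r\in\mathcal C$ and $\dot r=\mathcal Lr$ at all times. It converges to a representation of $f_{IJ}$ with $S=Y/G$.*

*Proof.* Discard zero units, and work on a half-line $(-\infty,t_*]$ on which all units are holders. Put
$$Z=\sum_j\|z_j^\perp\|,\qquad \tilde r=Y-\beta-\sum_jq_j^2\sigma(\psi_j).$$
Since $\sigma$ is $1$-Lipschitz and $0\le\rho_j-q_j\le\|z_j^\perp\|$, we have $\|r-\tilde r\|\le2\sqrt S\,Z$.

A unit active on $I$ has $\dot q_j=\rho_jGr_I$ and $\sigma(\psi_j)=G1_I/p(I)$. Hence $\dot{\tilde r}=\mathcal Lr$, with
$$\kappa_I=\frac{2G^2}{p(I)}\sum_{j\text{ active on }I}q_j\rho_j$$
and the analogous $\kappa_J$. Write this as $\dot{\tilde r}=\mathcal L\tilde r+\mathcal L(r-\tilde r)$. Since $\tilde r(-\infty)=Y\in\mathcal C$, Lemma 2(i) gives
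$$\operatorname{dist}(\tilde r(t),\mathcal C)\le C\int_{-\infty}^t\sqrt S\,Z .$$
By (8), the bounded function $V=Z+\operatorname{dist}(\tilde r,\mathcal C)$ therefore satisfies $V(t)\le C\int_{-\infty}^t\sqrt S\,V$ on this half-line. As $\sqrt S$ is integrable there, Grönwall's inequality gives $V=0$.

Units on the contact are holders, and holding is an open condition. The conclusion therefore extends from $t_*=0$ to all times.

Now $r\ge0$, so each $\rho_j$ is nondecreasing, and (2) gives $\delta\le S\le Y/G$ for $t\ge0$. Since $Eh=GS$, Lemma 7(i) gives convergence to an interpolant. Then (2) gives $S(\infty)=Y/G$. □

To prove Theorem 3, take any sequence $\lambda\to0$ and extract an escape trajectory. Proposition 8 and Lemma 7(ii) give interpolation, and uniform convergence on $[T-t',\infty]$ for each fixed $t'$. Before $T-t'$, the total charge is at most $o(1)+Ce^{-2\gamma t'}$ by (6). This proves the claims about displaced charge and about $f_\lambda$.

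Ridge functions on distinct hyperplanes are linearly independent modulo affine functions, because their gradients jump on different sets. So $\mathcal S(f_\lambda)$ is computed by merging units that share a hyperplane and discarding constant units. The units with nonzero limit are nonconstant and have one sign. Hence
$$\mathcal S(f_\lambda)-S(\infty)\to0.\tag{9}$$
The same reasoning gives $\mathcal R(f_\lambda)\to\mathcal R(f_{IJ})$. The sequence was arbitrary, so the theorem follows. □

## D PROOF OF THEOREM 6

An invertible affine map leaves $\xi$, $Y$ and the values of splits unchanged. It changes only $K$. For $M$ near the identity, case (a) of Appendix B applies.

Take any sequence $M\to\mathrm{id}$, and for each member an escape trajectory obtained as $\lambda\to0$. By Appendix B, Proposition 8 and Lemma 7, a subsequence converges uniformly on $[-\infty,\infty]$ to a resting trajectory, with residual $r^0$. Along it, $\|r(t)\|\le Ce^{-ct}$ for $t\ge0$.

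It suffices to prove each claim for late members of such a subsequence, since otherwise we could start from a sequence of counterexamples. In particular, the escape trajectories for $M$ near the identity interpolate. By Lemma 7(ii), so do the original trajectories for small $\lambda$.

We may assume that each unit has a fixed orientation and that $(K-\Pi)/\tau\to B$. For (i) and (ii) we take $\tau=\epsilon>0$, since $\epsilon=0$ is covered by Theorem 3.

**Step 1: nonzero units remain holders.** By (3), $\rho_j(t)$ is uniformly comparable to $\rho_j(0)$ for $t\ge0$. While the unit is a holder, (8) gives
$$\|z_j^\perp(t)\|\le C\rho_j(0)\int_{\mathbb R}\min(1,e^{\gamma t'})\big(\operatorname{dist}(r,\mathcal C)+\epsilon\|r\|\big)\,dt'=o(\rho_j(0)),$$
by dominated convergence. So the unit remains a holder, including at $t=\infty$. The argument for (9) now shows that $\Gamma(M)$ consists of values $S(\infty)-\mathcal S_{\min}$ of escape trajectories.

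**Step 2: every hyperplane contains $N$.** The compression $K_N=1_NK1_N$ is positive definite on vectors supported on $N$. For a holder active on $I$, put $\chi(r)=-K_N^{-1}1_NK(1_Ir)$. The other orientation is symmetric. Then
$$1_N\dot z_j=\rho_jK_N\big(1_N\theta_jr-\chi(r)\big).$$
By the sign argument of Lemma 2(ii), $\langle1_Nz_j,K_N^{-1}1_Nz_j\rangle$ is nonincreasing whenever
$$0<\chi(r)<r\quad\text{on }N.\tag{10}$$
This quadratic form vanishes at $-\infty$, so it suffices to maintain (10).

For $K=\Pi$ we have $\chi(k)=\alpha k_I1_N$. Thus (10) holds at every $k\in\mathcal C$ with positive entries. The residual $r^0$ has positive entries at all times and tends to $Y$ at $-\infty$. Hence, for any fixed $t_2$, (10) eventually holds on $(-\infty,t_2]$.

For later times we control the direction of $r$. While all $z_j$ vanish on $N$, we have $\dot r=-\mathcal Ar$, where
$$\mathcal A=K+\sum_j\Big[\sigma(z_j)\otimes\sigma(z_j)+\rho_j^2\,1_{I_j}\big(K-K1_NK_N^{-1}1_NK\big)1_{I_j}\Big]\succeq K$$
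and $I_j\in\{I,J\}$ is the active part. Let $\mathcal A_\infty$ be its value at the endpoint of the resting trajectory. It is symmetric, equals $-\mathcal L(\infty)$ on block vectors, and is at least the identity on their orthogonal complement. Its Rayleigh quotient at $1_N$ is $1-p(N)<1$. By Perron–Frobenius, its least eigenvalue is therefore simple, with a positive block eigenvector $k^*$.

The tangent $\varsigma$ of the angle between $r$ and $k^*$ satisfies
$$\dot\varsigma\le-c\varsigma+\|\mathcal A-\mathcal A_\infty\|(1+\varsigma^2).$$
For $r^0$, positivity keeps $\varsigma$ bounded, so $\varsigma\to0$. In particular $k^*\in\mathcal C$. Choose a narrow closed cone around $k^*$ whose nonzero vectors satisfy (10) for all $K$ near $\Pi$. For large $t_2$ and late members of the sequence, $r(t_2)$ is inside this cone, and $\|\mathcal A-\mathcal A_\infty\|$ is uniformly small after $t_2$. The differential inequality keeps $r$ in the cone, so (10) holds for all time.

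**Step 3: a formula for the excess.** Give $H_0$ the inner product $\langle z,z'\rangle_K=\langle z,K^{-1}z'\rangle$. Put $\theta^K=1_I+\chi(1)$ and $\psi^K=K\theta^K$. Then $\psi^K$ vanishes on $N$ and tends to $G\psi$.

The proof of Lemma 1, with $\theta^K$ in place of $\theta^*$, gives $g(z)\le\langle\psi^K,z\rangle_K$ when $z\ge0$ on $I$ and $z\le0$ on $J$. Equality holds when $z=0$ on $N$. Other splits give at most $G'+O(\epsilon)$, so $G_{\max}=\|\psi^K\|_K$. By (2), Step 2 and evenness of $g$, the endpoint satisfies
$$S-\mathcal S_{\min}=\sum_j\rho_j\Big(\rho_j-\frac{|\langle\psi^K,z_j\rangle_K|}{\|\psi^K\|_K}\Big).$$
Among vectors of $H_0$ vanishing on $N$, the $K$-orthogonal complement of $\psi^K$ is
$$\Omega=\{\omega:\ \omega=0\text{ on }N,\ \omega_I=\omega_J=0\}.$$
For $0\le q\le\rho$ we have $\frac12(\rho^2-q^2)\le\rho(\rho-q)\le\rho^2-q^2$. Therefore, up to constant factors,
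$$S(\infty)-\mathcal S_{\min}\ \asymp\ \sum_j\ \sup_{\omega\in\Omega,\ \|\omega\|\le1}\langle\omega,K^{-1}z_j(\infty)\rangle^2 .\tag{11}$$
If $|I|=|J|=1$, then $\Omega=\{0\}$. This proves (ii).

**Step 4: the displacement solves a linear system.** Take $\omega\in\Omega$ supported on $I$. The case of $J$ is symmetric, and such vectors span $\Omega$. For a unit active on $J$, (1) shows that $\langle\omega,K^{-1}z_j\rangle$ is constant, hence zero.

Let $W$ be the set of units active on $I$, and put $\ell=\beta+\sum_{j\in W}\rho_jz_j$. Then $r=Y-\ell$ on $I$. Define
$$F=\frac{\langle\omega,\ell-K^{-1}\ell\rangle}\tau,\qquad D_0=\frac{\langle\omega,K^{-1}\beta\rangle}\tau+F,\qquad D_j=\frac{\langle\omega,K^{-1}z_j\rangle}\tau\quad(j\in W).$$
The quantity $\zeta=D_0+\sum_W\rho_jD_j$ equals $-\langle\omega,r\rangle/\tau$. So (1) gives exactly
$$\dot D_0=-\zeta+\dot F,\qquad\dot D_j=-\rho_j\zeta,\qquad D(-\infty)=0.\tag{12}$$
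It follows that $\frac d{dt}|D|\le|\dot F|\le C\|\dot\ell\|\le Ce^{-c|t|}$. Thus $D$ is uniformly bounded, and (11) proves (i).

**Step 5: the units in $W$ have positive limiting charge.** Return to the original trajectories on $[0,T]$. Every unit satisfies $\dot\rho_j\le(YG_{\max}+2\|r-Y\|)\rho_j$.

For the initial holder active on $I$, put $\hat q=\langle\theta^K,z_j\rangle\le G_{\max}\rho_j$. We have $\hat q(0)\ge c\lambda$. Since $\langle\psi^K,1_I\rangle=G_{\max}^2$,
$$\dot{\hat q}=\rho_j\langle\psi^K,1_Ir\rangle\ge(YG_{\max}-C\|r-Y\|)\,\hat q .$$
By (7), this unit carries a fixed fraction of $S(T)=\delta$, uniformly in $\lambda$ and $M$. So $\rho^2:=\sum_W\rho_j^2$ is positive on the resting trajectory.

**Step 6: the displacement persists.** Suppose that $\omega$ can be chosen so that
$$\langle\omega,Bk\rangle=k_N-k_J\quad\text{for all block vectors }k\in H_0.\tag{13}$$
From (12),
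$$\dot\zeta=-\Big(1+\sum_W\rho_j^2\Big)\zeta+\sum_W\dot\rho_jD_j+\dot F .$$
Hence $|\zeta|+|\dot D|\le Ce^{-c|t|}$. Along a further subsequence, $D$ converges uniformly on $[-\infty,\infty]$ to a solution of (12) along the resting trajectory. In this limit,
$$F=\langle\omega,B\ell\rangle=\beta_N-\beta_J+\frac{G\rho^2}{p(J)},\qquad \dot F=r^0_N-r^0_J+\frac{2G\rho\dot\rho}{p(J)}>0 .$$
The ratios $\rho_j/\rho$ are constant, because $\dot\rho_j=Gr^0_I\rho_j$ for $j\in W$. Put $X=-\sum_W(\rho_j/\rho)D_j$. Then
$$\dot D_0=-D_0+\rho X+\dot F,\qquad\dot X=\rho D_0-\rho^2X .$$
The homogeneous flow is nonexpansive and preserves nonnegativity. The forcing is positive and the solution vanishes at $-\infty$, so $D_0,X\ge0$. Therefore
$$\tfrac d{dt}(\rho D_0+X)=\dot\rho D_0+\rho\dot F>0 .$$
At $t=\infty$ we have $\zeta=D_0-\rho X=0$, so $(1+\rho^2)X>0$. Some $D_j(\infty)$ with $j\in W$ thus has a nonzero limit. By (11), the excess is at least $c\tau^2$.

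**Step 7: choosing the perturbation.** For $M=\mathrm{id}+\tau A$ we have $\phi(Mx)=(\mathrm{Id}+\tau\hat A)\phi(x)$, where $\hat A$ is an arbitrary matrix with zero last row. With $U$ the whitened isometry, $B=U(\hat A+\hat A^\top)U^*$. Every symmetric operator on $H_0$ has this form after adding a multiple of the identity. That addition does not affect (13), since $\Omega$ is orthogonal to block vectors.

The vectors of $\Omega$ supported on $I$ form a space of dimension $|I|-1$. The block vectors in $H_0$ form a space of dimension two. The pairing $\langle\omega,Bk\rangle$ between these orthogonal spaces can be prescribed freely, so (13) is achievable when $|I|\ge2$. When $|I|\ge3$, the pairing has rank two outside a proper algebraic set of maps $A$. For every such map, (13) has a solution $\omega$. This proves (iii). □

## E PROOFS OF THE COROLLARIES

**Corollary 4.** The two classes are the diagonals, and each has one split. Consider the split of $\{1,3\}$. After relabelling, and up to sign,
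$$\xi\propto(\mu,-\mu',1-\mu,-(1-\mu')),\qquad\mu\le\tfrac12,\quad\tfrac1{18}\le\mu'\le\tfrac{17}{18}.$$
Define
$$\eta=\frac{\mu(1-\mu)(1-2\mu)}{1+2\mu^2+2(1-\mu)^2},\qquad\theta=\Big(1,\ \mu-2\eta+\frac\eta{\mu'},\ 0,\ \mu-2\eta+\frac\eta{1-\mu'}\Big).$$
Since $0\le\eta\le\min\{\mu/2,(1-\mu)/16\}$, we have $\theta\in[0,1]^4$. Substitution gives $\sum_i\theta_i\xi_i=0$, $E\theta=\mu-2\eta$ and $\xi_2(\theta_2-E\theta)=\xi_4(\theta_4-E\theta)$.

The first identity says that $U^*\theta=(w^*,0)$ for some $w^*$. Since $UU^*=\Pi$, the last says that $w^*\perp x_2-x_4$. As in Lemma 1, a unit with $z_1\ge0\ge z_3$ satisfies $g(z)\le\langle\theta,z\rangle\le|w^*||w|$. Equality holds at the contact, whose line passes through $x_2$ and $x_4$. So $g/|w|$ is maximised at one of the two contacts. By (2), the corresponding $f_{IJ}$ minimises $\mathcal R$.

It remains to compare the contacts. The preactivations at the contact above are $\pm2G(1/\xi_1,0,-1/\xi_3,0)$, and the bias is their mean. Put $Q=1/(\mu(1-\mu))\ge4$. Up to a factor common to both diagonals,
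$$\mathcal S(f_{IJ})^2\propto Q^2-2Q,\qquad\mathcal R(f_{IJ})^2\propto\tfrac34Q^2-Q .$$
Both increase strictly for $Q\ge4$, so both costs select the same unique split. Appendix C gives $\mathcal R(f_\lambda)\to\mathcal R(f_{IJ})$. □

**Corollary 5.** Up to sign, $\xi$ is a centred and normalised standard Gaussian vector. The sign is irrelevant, since the $s_j$ are uniform.

Distinct splits have distinct values almost surely. Within a class, a tie is a nontrivial polynomial condition. Across classes, it is an analytic condition on each sign chamber, and it is nontrivial because one part can shrink to zero while its class sum stays fixed. Theorem 3(b) therefore applies whenever a split is held.

The law of large numbers gives, for either class $P$,
$$p(P)\to\tfrac12,\qquad\sqrt n\sum_P|\xi_i|^3\to\sqrt{2/\pi},\qquad n\sum_P\xi_i^4\to\tfrac32 .$$
Also $\max_ip_i=O(\log n/n)$ in probability. Linearising in the sample mean shows that $\sqrt n\,(p(P_+)-p(P_-))$ is asymptotically normal, with variance $\operatorname{Var}(Z_1|Z_1|-2\sqrt{2/\pi}\,Z_1)=3-8/\pi>0$.

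A split of $P$ with imbalance $\Delta=p(I)-p(J)$ has
$$G^2=\frac{p(P)}4\Big(1-\frac{\Delta^2}{p(P)^2}\Big).$$
Greedy assignment achieves $|\Delta|\le\max_ip_i$. Hence $G_{\max}^2=\frac14\max_\pm p(P_\pm)\,(1-o(1/n))$ in probability. A unit belonging to the lighter class therefore has $n(G_{\max}/G-1)\to\infty$. A unit belonging to the heavier class has $n(G_{\max}/G-1)=2n\Delta^2+o(1)$, provided $\sqrt n\Delta$ is tight.

Condition on $\xi$ and, by symmetry, take $P=P_+$. The initial preactivations of a unit are proportional to $\eta-(\eta\cdot\xi)\xi$, with $\eta$ standard Gaussian in $\mathbb R^n$. For fixed $a\in\mathbb R$, the variable
$$\sqrt n\sum_Pp_i\big(\operatorname{sgn}(\eta_i-a\xi_i)-\operatorname{sgn}\eta_i\big)$$
has mean tending to $-2a/\pi$ and variance $O(n\sum_i|\xi_i|^5)\to0$. It is monotone in $a$, so it converges uniformly on compact sets, in probability. Substituting $a=\eta\cdot\xi$ gives
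$$\sqrt n\,\Delta=\sqrt n\sum_Pp_i\operatorname{sgn}\eta_i-\frac2\pi\sum_i\xi_i\eta_i+o(1).$$
By Lyapunov's central limit theorem, this is asymptotically centred normal with variance $\frac32-\frac8{\pi^2}+\frac4{\pi^2}=\frac32-\frac4{\pi^2}$. The units are independent given $\xi$, and each belongs to the heavier class with probability $\frac12$. This proves the limit law.

Finally, on a class $P$ the Gaussian preactivations have covariance $\mathrm{Id}-\xi|_P\,\xi|_P^\top$. Their density is at most $(1-p(P))^{-1/2}$ times the standard Gaussian density. A unit therefore holds a given split of $P$ with probability at most $2^{-|P|}(1-p(P))^{-1/2}$. Since $|P|/n\to\frac12$ and $p(P)\to\frac12$, a union bound proves the last claim. □
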